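\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}^d}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\lt}{\mathscr{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Transfer operators with random unitary twists]{Transfer operators with random unitary twists and the limit law of their eigenvalues.}
\author{Claude}
\date{Autonomous unpublished manuscript}

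\begin{abstract}
We determine the Lebesgue decomposition of the Brown measure of $\sum_j A_j\otimes u_j$, where the $A_j$ are trace class operators and the $u_j$ are free Haar unitaries. The singular part is carried by circles. Their masses are integers, given by signatures of invariant Hermitian forms on finite dimensional composition factors. If the $A_j$ lie in a Schatten class of exponent $p<1$, this measure is the limit law of the eigenvalues for large Haar unitary matrices. We deduce the Haar unitary version of a conjecture of Naud on twisted transfer operators, provided two of the branches are injective. Without this assumption the conjecture is false, for unitary and for permutation twists. Convergence for permutation twists is not proved here.
\end{abstract}

\subjclass[2020]{37C30, 46L54, 60B20}
\keywords{Ruelle eigenvalues, Transfer operators, Random matrices, Brown measure}

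\maketitle
\tableofcontents

\section{Setting and introduction}

Twisting a transfer operator by a unitary representation is the usual way to pass from a hyperbolic system to a cover or to a flat bundle, see for example \cite{MN}. For analytic systems these operators are trace class \cite{Ruelle,BJ}, but they are far from normal and their eigenvalues are hard to locate. Naud \cite{Naud} conjectured that when the twist is large and random, the eigenvalues spread out according to a density. In this paper we find exactly when the natural candidate for the limit has a density, and we prove convergence to it for Haar distributed twists.

The model is the following. Let $\Omega_0\subset\C$ be a bounded simply connected domain with $C^2$ boundary. Let $\gamma_1,\ldots,\gamma_d:\Omega_0\to\Omega_0$ be holomorphic maps with relatively compact images, and let $G$ be holomorphic on $\Omega_0$. On the Bergman space $H^2(\Omega_0)$ we set
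\begin{equation}
\label{transfer}
A_jf=e^{G\circ\gamma_j}\,f\circ\gamma_j .
\end{equation}
The singular values $\mu_k(A_j)$ decay exponentially \cite{BJ,Naud}. Given unitary matrices $U_1,\ldots,U_d$ of size $N$, we consider
\begin{equation}
\label{model}
\lt_N=\sum_{j=1}^dA_j\otimes U_j,\qquad \nu_N=\frac1N\sum_{w\in\mathrm{Sp}(\lt_N)\setminus\{0\}}\delta_w ,
\end{equation}
eigenvalues being counted with algebraic multiplicity. Conjecture 1.2 in \cite{Naud} states that for $d\geq2$ and independent uniform permutation matrices, $\Exp(\nu_N)$ converges on $\C^*$ to an absolutely continuous measure. The same problem for Haar unitary matrices is raised there too. We prove the following.

\begin{thm}
\label{main1}
Let $A_j$ be given by \eqref{transfer}, and assume that at least two of the maps $\gamma_j$ are injective. Let $U_1,\ldots,U_d$ be independent Haar unitary matrices. There is an absolutely continuous, rotation invariant measure $\nu$, with bounded support and locally finite in $\C^*$, such that for all $\varphi\in C_0^\infty(\C^*)$,
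$$\lim_{N\to+\infty}\Exp\left|\int\varphi\,d\nu_N-\int\varphi\,d\nu\right|=0.$$
The density of $\nu$ is real analytic outside countably many circles, and $\nu(\{|w|>\epsilon\})\asymp\log(1/\epsilon)$ as $\epsilon\to0$.
\end{thm}

\noindent{\bf An example and a counterexample.} Inverse branches of an expanding map are injective, so Theorem \ref{main1} applies for instance to the Gauss branches $\gamma_j(z)=1/(j+z)$ considered in \cite{Naud}. On the other hand, one injective branch is not enough. On the unit disc, take
$$G=0,\qquad\gamma_1(z)=z/2,\qquad\gamma_2(z)=z^2/2.$$
Both operators are triangular in the basis of monomials, and the diagonal blocks of $\lt_N$ are $U_1+U_2$ and $2^{-k}U_1$ for $k\geq1$. Each circle $|w|=2^{-k}$ thus carries at least $N$ eigenvalues, whatever the twist. In particular the conjecture is false as stated in \cite{Naud}.

\medskip
Our main result lists all the obstructions of this kind. Let $A=(A_1,\ldots,A_d)$ be any tuple of trace class operators on a separable Hilbert space $\HH$. Let $\F$ be the free group on $a_1,\ldots,a_d$, let $\lambda$ be its left regular representation, and set
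$$\lt_\infty=\sum_{j=1}^dA_j\otimes\lambda(a_j).$$
We denote by $\nu_A$ the Brown measure of $\lt_\infty$, which is a measure on $\C^*$, see $\S2$.

We say that $A$ is {\it irreducible} if the $A_j$ have no non-trivial common closed invariant subspace. In general we fix a maximal chain of such subspaces. Each gap $\HH_1\subset\HH_2$ in this chain gives an irreducible tuple on $\HH_2\ominus\HH_1$. These tuples $A^{(1)},A^{(2)},\ldots$ are the {\it composition factors} of $A$.

An irreducible tuple will be called {\it conservative} if it acts on a finite dimensional space and there are $\rho>0$ and an invertible Hermitian matrix $J$ such that
\begin{equation}
\label{conservative}
A_i^*JA_j=0\quad(i\neq j),\qquad\sum_{j=1}^dA_j^*JA_j=\rho^2J .
\end{equation}
This means that all the matrices $\rho^{-1}\sum_je^{i\theta_j}A_j$ preserve $J$. Taking determinants shows that the {\it radius} $\rho$ is unique, and by Schur's lemma $J$ is unique up to a real factor. If $J$ has signature $(n_+,n_-)$, we call $\kappa=|n_+-n_-|$ the {\it index} of the tuple.

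\begin{thm}
\label{main2}
For every tuple $A$ of trace class operators we have
$$\nu_A=f(|w|)\,dm(w)+\sum_{A^{(k)}\ \mathrm{conservative}}\kappa_k\,\omega_{\rho_k}.$$
Here $m$ is Lebesgue measure on $\C$, $\omega_\rho$ is the uniform probability measure on the circle $|w|=\rho$, and $\rho_k,\kappa_k$ are the radius and the index of $A^{(k)}$. The function $f$ is real analytic outside a countable closed subset of $(0,+\infty)$.
\end{thm}

So there is never a singular continuous radial part, and the mass of every circle is an integer. As far as we know this is new already for matrices. It shows for example that $\nu_A$ has a density if two of the matrices $A_j$ are invertible. The link with eigenvalues is the next statement.

\begin{thm}
\label{main3}
Assume that $\sum_{j,k}\mu_k(A_j)^p<\infty$ for some $0<p<1$, and let $U_1,\ldots,U_d$ be independent Haar unitary matrices. Then for all $\varphi\in C_0^\infty(\C^*)$, $\Exp|\int\varphi\,d\nu_N-\int\varphi\,d\nu_A|\to0$ as $N\to+\infty$.
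\end{thm}

Let us compare with earlier work. When $\dim\HH=1$, $\lt_\infty$ is $R$-diagonal and its Brown measure is given by the formula of Haagerup and Larsen \cite{HL}, see also \cite{Zhong}. Convergence in that setting is the subject of the single ring theorem \cite{GKZ,RV} and of \cite{BD}. For matrix coefficients one only has implicit equations \cite{BSS}. In models with independent or correlated entries, regularity of the limit has been deduced from such equations under a uniform positivity assumption on the covariance, by Perron--Frobenius arguments \cite{AEK,AK}. We borrow the idea of studying the linearized equations as a positive map. However uniform positivity cannot hold for compact coefficients in infinite dimension, and singular parts do occur here.

Convergence to the Brown measure was recently proved for polynomials in Ginibre and related matrices by Han \cite{Han1,Han2}, and in GUE matrices by Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ}. Kargin \cite{Kargin} gives a variational formula for the potential of a matrix semicircular element. Determinants of pencils in Haar unitary matrices are studied outside the spectrum in \cite{JRR}. Theorem \ref{main2} is also reminiscent of the criteria for simplicity of Lyapunov exponents \cite{GM}, where invariant forms are the typical obstruction.

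{\bf Organization of the paper.} In $\S2$ we reduce both Theorems \ref{main2} and \ref{main3} to irreducible tuples. In $\S3$ we show that an eigenvector in a tempered representation spans an invariant subspace of $\HH$. This fact replaces uniform positivity. It is used in $\S4$ to bound small singular values and prove Theorem \ref{main3}, and in $\S5$ to obtain a priori bounds for the resolvent on the Cayley tree. In $\S6$ we prove that the limit equations can degenerate only for conservative tuples, which gives Theorem \ref{main2}. We return to transfer operators in $\S7$.

{\bf Related questions.} We do not prove convergence for permutation matrices, so this part of the original conjecture is not settled here. By \cite{Nica,BC}, everything in $\S4$ applies to them except Lemma \ref{Wegner}, which uses a continuous deformation of the twist. With two injective branches, the conjecture is therefore reduced to a bound on small singular values. Conversely, it fails for permutations whenever $\nu_A$ has a singular part, by Lemma \ref{circle}.

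\section{Brown measure and composition factors}

\subsection{The potential}
Let $\mathcal M$ be the algebra of bounded operators on $\HH\otimes\ell^2(\F)$ which commute with right translations. We write $T(g,h)$ for the blocks of $T\in\mathcal M$. The formula $\tau(T)=\Tr T(e,e)$ defines a semifinite trace. Brown \cite{Brown} proved that there is a unique positive measure $\nu_A$ on $\mathrm{Sp}(\lt_\infty)\setminus\{0\}$, with finite first moment, such that
$$\tau(\log|1-z\lt_\infty|)=\int\log|1-zw|\,d\nu_A(w),\qquad z\in\C.$$
He also proved that the measure of a block triangular operator is the sum of the measures of its diagonal blocks.

Conjugating by a character of $\F$, we see that $\nu_A$ is rotation invariant. For $r>0$ we set $y=1-r\lt_\infty$ and $L(r)=\tau(\log|y|)$. Since $\log s\leq(s^2-1)/2$, we have
\begin{equation}
\label{potential}
0\leq L(r)=\int\log^+(r|w|)\,d\nu_A(w)\leq\frac{r^2}2\|A\|_2^2,\qquad\|A\|_2^2:=\sum_j\|A_j\|_2^2 .
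\end{equation}
In particular $y$ is injective. So is $y^*$, which has the same form after the substitution $a_j\mapsto a_j^{-1}$. Hence $|y|$ and $|y^*|$ are unitarily equivalent in $\mathcal M$. Note also that $\tau(\one_{[0,1/2]}(|y|))\leq2\tau(|y^*y-1|)$ is locally bounded in $r$.

As a function of $\log r$, $L$ is convex, and its one-sided derivatives are the one-sided limits of
$$\mm(r):=\nu_A(\{|w|>1/r\}).$$
We will use the regularization
$$L_\eta(r)=\frac12\,\tau\left(\log\frac{y^*y+\eta^2}{1+\eta^2}\right).$$
It is smooth in $r$. It tends to $L(r)$ as $\eta\to0$, by monotone convergence applied separately to $|y|<1$ and $|y|>1$.

\subsection{Reduction to irreducible tuples}
The next lemma is a variant of Ringrose's triangular forms \cite{Ringrose}.

\begin{lem}
\label{reduction}
We have $\nu_A=\sum_k\nu_{A^{(k)}}$, and this sum is locally finite in $\C^*$. It is enough to prove Theorems \ref{main2} and \ref{main3} for irreducible tuples.
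\end{lem}

\noindent{\it Proof}. Let $\Pi_k$ be the orthogonal projection onto the $k$-th gap. A finite subchain decomposes $\HH$ into blocks with projections $\Pi$, and $T\mapsto\sum_\Pi\Pi T\Pi$ is an orthogonal projection on Hilbert--Schmidt operators. As the subchain is refined, these projections decrease to $T\mapsto\sum_k\Pi_kT\Pi_k$. It is enough to check this when $T=fg^*$ has rank one. The squared norm of the image is then $\sum_\Pi\|\Pi f\|^2\|\Pi g\|^2$. By maximality of the chain, we can make $\|\Pi f\|$ as small as we wish on all blocks which are not gaps, and the claim follows.

Given $\epsilon>0$, we can therefore put $A$ in finite block triangular form, where the diagonal blocks are any sufficiently large finite set of composition factors, together with other tuples $B$ satisfying $\sum_B\|B\|_2^2\leq\epsilon$. By \eqref{potential}, the $B$'s contribute $O(\epsilon)$ to the $\nu_A$-mass of a given compact subset of $\C^*$. The same holds for $\nu_N$, uniformly in $N$, because Weyl's inequality gives $\int|w|^2d\nu_N\leq d\|B\|_2^2$ for the tuple $B$.

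Finally $\|A_j^{(k)}\|\to0$ as $k\to\infty$ by compactness, and singular values can only decrease under compression. $\square$

\section{Tempered eigenvectors and invariant subspaces}

If $\pi$ is a unitary representation of $\F$ on $\HH_\pi$ and $f$ is an operator valued function on $\F$, we write $\pi(f)=\sum_gf(g)\otimes\pi(g)$. We also set $\lt_\pi=\sum_jA_j\otimes\pi(a_j)$. Recall that $\pi$ is {\it tempered} if $\|\pi(f)\|\leq\|\lambda(f)\|$ for all finitely supported scalar $f$. The same inequality then holds for operator valued $f$.

For $\psi\in\HH\otimes\HH_\pi$, let $\varrho(\psi)$ be the partial trace of $\psi\psi^*$ over $\HH_\pi$. The closure of its range is the smallest closed subspace $V\subset\HH$ such that $\psi\in V\otimes\HH_\pi$.

\begin{propo}
\label{invariance}
If $\pi$ is tempered and $\lt_\pi\psi=\psi$, then $V=\overline{\Ran\varrho(\psi)}$ is invariant under all the $A_j$.
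\end{propo}

The proof rests on an orthogonality between kernel and cokernel. For $\ell^2$ kernels and matrix coefficients, such an orthogonality is central in the work of Mai, Speicher and Yin \cite{MSY}. Here $\psi$ need not belong to the regular representation, so we need a norm estimate first.

\subsection{Cutting a convolution operator}
Set $\|f\|_2^2=\sum_g\|f(g)\|^2$, and let $f_n$ be the restriction of $f$ to reduced words of length $n$. Haagerup \cite{Haagerup} proved that $\|\lambda(f_n)\|\leq(n+1)\|f_n\|_2$, and that $g\mapsto t^{|g|}$ is positive definite for $0<t<1$. The inequality extends to operator coefficients by bounding each block by its norm. The following lemma uses a comparison familiar from free Hilbert transforms \cite{MR}.

\begin{lem}
\label{cut}
Assume that $\|f\|_2<\infty$ and that $\lambda(f)$ is bounded. Let $\mathcal C$ be the set of reduced words with a given first letter and a given last letter. Then for $0<t<1$,
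$$\|\lambda(t^{|\cdot|}\one_{\mathcal C}f)\|\leq\|\lambda(f)\|+2(1-t^2)^{-1/2}\|f\|_2 .$$
\end{lem}

\noindent{\it Proof}. By positive definiteness, $h=t^{|\cdot|}f$ satisfies $\|\lambda(h)\|\leq\|\lambda(f)\|$. Moreover $\sum_n\|h_n\|_2\leq(1-t^2)^{-1/2}\|f\|_2$. Let $\chi$ be the indicator function of the words with the given first letter. The block of
$$D_n=\lambda(\chi h_n)-\chi\lambda(h_n)$$
in position $(gk,k)$ is $(\chi(g)-\chi(gk))h_n(g)$. It vanishes unless $g$ cancels completely in $gk$. Each column of $D_n$ thus has at most one non-zero block, so $D_nD_n^*$ is block diagonal and $\|D_n\|\leq\|h_n\|_2$. This gives $\|\lambda(\chi h)\|\leq\|\lambda(h)\|+\sum_n\|h_n\|_2$. The last letter is handled by applying the same bound to the adjoint. $\square$

\subsection{Proof of Proposition \ref{invariance}}
Let $W$ be the closure of $V+\sum_jA_jV$, and assume that $W\neq V$. The operator $1-\lt_\infty$ maps $V\otimes\ell^2$ into $W\otimes\ell^2$.

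We first show that its range is not dense. Let $y_1$ and $y_2$ be its components along $V$ and $W\ominus V$. By $\S2.1$ applied to the compressions of the $A_j$ to $V$, $y_1$ is injective, and $\Pi_\epsilon=\one_{[0,\epsilon]}(|y_1|)$ has trace less than $1$ for small $\epsilon$. Pick a unit vector $\xi\in W\ominus V$. Since $\xi\otimes\ell^2$ has von Neumann dimension $1$, it contains some $w_2\neq0$ with $\Pi_\epsilon y_2^*w_2=0$. Then $y_2^*w_2\in\Ran|y_1|=\Ran y_1^*$, say $y_2^*w_2=-y_1^*w_1$. The vector $w_1+w_2$ is orthogonal to the range.

The projection $\Pi\in\mathcal M$ onto the orthogonal complement of the range in $W\otimes\ell^2$ is therefore non-zero. Choose $\xi'$ such that $w=\Pi(\xi'\otimes\delta_e)\neq0$. We view $w(g)\in W$ as an operator from $\C$ to $\HH$. Then $\lambda(w)$ is bounded, and
\begin{equation}
\label{cokernel}
w(g)^*v=\sum_jw(a_jg)^*A_jv,\qquad v\in V,\ g\in\F .
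\end{equation}
Set $\psi(g)=(1\otimes\pi(g^{-1}))\psi$, so that $\psi(g)=\sum_jA_j\psi(a_j^{-1}g)$. On the edge from $g$ to $a_jg$ of the Cayley tree we put the flow
$$F_j(g)=w(a_jg)^*A_j\psi(g)\in\HH_\pi .$$
It has no divergence, since $\sum_jF_j(g)=w(g)^*\psi(g)=\sum_jF_j(a_j^{-1}g)$.

For $g\neq e$, let $F(g)$ be the flow arriving at $g$ from its neighbour closer to $e$. If $g$ has first letter $s$, then
$$F(g)=(f^s(g)\otimes\pi(g))^*\psi_s .$$
Here $f^s=w$ and $\psi_s=(A_j\otimes\pi(a_j))\psi$ if $s=a_j$, while $f^s=w(a_j\,\cdot)$ and $\psi_s=-A_j\psi$ if $s=a_j^{-1}$. All the $\lambda(f^s)$ are bounded.

Fix $k$. For every $n\geq1$, $F_k(e)$ is the sum of the $F(g)$ over the words of length $n$ which end with $a_k$. We average these identities with the weights $(1-t)t^{n-1}$. The resulting series converge in norm by Haagerup's inequality. Temperedness and Lemma \ref{cut} give $\|F_k(e)\|=O(\sqrt{1-t})$ as $t\to1$. Hence $F_k(e)=0$, that is $w(a_k)\perp A_kV$.

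The same argument applies to all right translates of $w$, so $w(g)\perp A_kV$ for all $g$ and $k$. By \eqref{cokernel} we also have $w(g)\perp V$. Therefore $w=0$, a contradiction. $\square$

\begin{cor}
\label{injective}
Let $A$ be irreducible. Let $\pi_n$ be unitary representations such that $\limsup\|\pi_n(f)\|\leq\|\lambda(f)\|$ for all finitely supported scalar $f$. Assume that $r_n\to r>0$ and that $\psi_n$ are unit vectors with $\|(1-r_n\lt_{\pi_n})\psi_n\|\to0$. Then a subsequence of $\varrho(\psi_n)$ converges in trace norm to an injective operator. The same holds with $\lt_{\pi_n}^*$ in place of $\lt_{\pi_n}$.
\end{cor}

\noindent{\it Proof}. For every finite rank projection $\Pi$ of $\HH$ we have
$$\|(1-\Pi)\psi_n\|\leq r_n\sum_j\|(1-\Pi)A_j\|+o(1).$$
Since the $A_j$ are compact, the sequence $\psi_n$ defines a unit vector $\psi\in\HH\otimes\HH_\pi$, where $\pi$ is an ultraproduct of the $\pi_n$. Moreover $\varrho(\psi_n)\to\varrho(\psi)$ in trace norm along the ultrafilter. Now $\pi$ is tempered and $r\lt_\pi\psi=\psi$, so $\varrho(\psi)$ has dense range by Proposition \ref{invariance}. For the last claim, use the irreducible tuple $(A_j^*)$ and the substitution $a_j\mapsto a_j^{-1}$. $\square$

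\section{Small singular values and proof of Theorem \ref{main3}}

In this section $A$ is irreducible and satisfies the assumption of Theorem \ref{main3}. We set $y_N=1-\lt_N$, and we let $n(\eta)$ be the number of singular values of $y_N$ in $[0,\eta]$. Constants may depend on $A$, but not on $N$ or $\eta$.

We use the theorem of Collins and Male \cite{CM}: almost surely, the norm and the normalized trace of any polynomial in the $U_j,U_j^*$ converge to those of the same polynomial in the regular representation. It implies that for some $0<\eta_0<1/2$, the following event $\mathcal E_N$ has probability tending to $1$. For all unit vectors $v,w$ with $\|y_Nv\|\leq\eta_0$ and $\|y_N^*w\|\leq\eta_0$,
\begin{equation}
\label{overlap}
\sum_j\Tr\left(A_j\varrho(v)A_j^*\varrho(w)\right)\geq\eta_0 .
\end{equation}
Indeed, if no $\eta_0$ worked, we could extract representations and vectors as in Corollary \ref{injective} for which this sum tends to $0$. We would get injective positive operators $\varrho,\varrho'$ with $\Tr(A_j\varrho A_j^*\varrho')=0$ for all $j$. This forces $A=0$, in which case there are no such vectors $v,w$.

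\begin{lem}
\label{Wegner}
For all $N$ and all $0<\eta\leq\eta_0$, we have $\Exp(\one_{\mathcal E_N}n(\eta)^2)\leq CN^2\eta^{1-p}$.
\end{lem}

\noindent{\it Proof}. Fix $j$ and a unit vector $\xi\in\C^N$. For $\zeta\in\C$, replace $U_j$ by $U_j(1+(\zeta-1)\xi\xi^*)$. This turns $y_N$ into $y_\zeta=y_N-(\zeta-1)D$, where $D=A_j\otimes U_j\xi\xi^*$. Set
$$\phi(\zeta)=\log\det\frac{y_\zeta^*y_\zeta+\eta^2}{1+\eta^2},\qquad\mathbf P_\zeta=\frac{\eta}{y_\zeta^*y_\zeta+\eta^2},\qquad\mathbf Q_\zeta=\frac{\eta}{y_\zeta y_\zeta^*+\eta^2}.$$
A direct computation gives
$$\partial\overline\partial\phi=\ell(\zeta):=\Tr(D\mathbf P_\zeta D^*\mathbf Q_\zeta)\geq0 .$$
We have $\phi(\zeta)-\phi(0)=\log\det(T^*T)$, where $T=\binom{y_\zeta}{\eta}(y_0^*y_0+\eta^2)^{-1/2}$. The operator $T$ is an isometry plus an operator whose singular values are at most $|\zeta|\mu_k(A_j)/\eta$. The inequality $\det(1+|B+B'|)\leq\det(1+|B|)\det(1+|B'|)$ of \cite{SS} then gives, for $|\zeta|\leq4$,
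$$\phi(\zeta)-\phi(0)\leq4\sum_k\log\left(1+4\mu_k(A_j)/\eta\right)\leq C\eta^{-p}.$$
By Jensen's formula, $\int_{|\zeta|\leq2}\ell\,dm\leq C\eta^{-p}$.

If $|\zeta-\zeta'|\leq\eta$, then $\mathbf P_\zeta\leq C\mathbf P_{\zeta'}$ and $\mathbf Q_\zeta\leq C\mathbf Q_{\zeta'}$, so $\ell(\zeta)\leq C\ell(\zeta')$. The mean of $\ell$ on the unit circle is thus at most $C\eta^{-1-p}$. For $|\zeta|=1$ our deformation preserves Haar measure, hence
$$\Exp(\ell(1))\leq C\eta^{-1-p}.$$
We now average over $\xi$. The mean of $\xi\xi^*B\xi\xi^*$ is $(B+\Tr B)/(N(N+1))$. If $P_N,Q_N$ are the partial traces of $\mathbf P_1,\mathbf Q_1$ over $\C^N$, we get, after dropping a non-negative term,
$$\Exp\left(\Tr(A_jP_NA_j^*Q_N)\right)\leq CN^2\eta^{-1-p}.$$
Let $v_i$ and $w_i$, $1\leq i\leq n(\eta)$, be the right and left singular vectors of $y_N$ for singular values at most $\eta$. Then $P_N\geq\frac1{2\eta}\sum_i\varrho(v_i)$ and $Q_N\geq\frac1{2\eta}\sum_i\varrho(w_i)$. It remains to sum over $j$ and use \eqref{overlap}. $\square$

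We can now prove Theorem \ref{main3}. Set
$$L_{N,\eta}=\frac1{2N}\log\det\frac{y_N^*y_N+\eta^2}{1+\eta^2}.$$
The operators $T_N=y_N^*y_N-1$ are uniformly bounded and $\|T_N\|_1\leq CN$. Their moments $N^{-1}\Tr(T_N^k)$, $k\geq1$, converge to those of the limit operator. Approximating $t^{-1}\log(1+t/(1+\eta^2))$ by polynomials, we get $L_{N,\eta}\to L_\eta(1)$ in probability, for each $\eta>0$.

The singular values larger than $\eta_0$ contribute $O(\eta^2\|T_N\|_1/N)$ to $L_{N,\eta}-L_{N,0}$. The others contribute a non-negative amount, which is at most
$$\frac1N\int_0^\infty\frac{\eta^2}{s^2+\eta^2}\,n(\min(s,\eta_0))\,\frac{ds}s .$$
By Lemma \ref{Wegner}, the expectation of this quantity on $\mathcal E_N$ is $O(\eta^{(1-p)/2})$. Hence $L_{N,0}\to L(1)$ in probability. Applying this to $zA$, we obtain for each $z\in\C$
$$u_N(z):=\frac1N\log|\det(1-z\lt_N)|\longrightarrow L(|z|)\quad\mbox{in probability}.$$
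The $u_N$ are subharmonic, with $u_N(0)=0$ and $u_N(z)\leq C|z|$, so they are uniformly bounded in $L^2_{\rm loc}(\C)$. It follows that $\Exp\int|u_N(z)-L(|z|)|\,dm(z)\to0$ on every compact set. Taking Laplacians ends the proof for irreducible tuples, and Lemma \ref{reduction} gives the general case. $\square$

We record the easy half of the formula for the singular part.

\begin{lem}
\label{circle}
Let $A$ be conservative, with radius $\rho$ and index $\kappa$. For all unitary matrices $U_j$, $\lt_N$ has at least $\kappa N$ eigenvalues of modulus $\rho$. Moreover $\nu_A(\{|w|=\rho\})\geq\kappa$.
\end{lem}

\noindent{\it Proof}. By \eqref{conservative}, $\rho^{-1}\lt_N$ preserves $J\otimes1$. Its spectral subspaces for $|w|<1$ and for $|w|>1$ are isotropic, so each has dimension at most $N\min(n_+,n_-)$. This proves the first claim, and the second follows from Theorem \ref{main3}. $\square$

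\section{Equations on the tree and a priori bounds}

From now on the $A_j$ are only assumed to be trace class.

\subsection{The resolvent equations}
Let $y=1-r\lt_\infty$ and $\eta>0$. We have
$$\begin{pmatrix}\eta&y^*\\y&-\eta\end{pmatrix}^{-1}=\begin{pmatrix}\mathbf P&\eta^{-1}\mathbf Py^*\\ \eta^{-1}y\mathbf P&-\mathbf Q\end{pmatrix},\qquad\mathbf P=\frac\eta{y^*y+\eta^2},\quad\mathbf Q=\frac\eta{yy^*+\eta^2}.$$
The matrix being inverted is a nearest neighbour operator on the Cayley tree, with fibre $\HH\oplus\HH$. Delete the edge from $e$ to $a_j$ and invert again. Let $P_j$ be the upper left block of this inverse at $e$, and $-Q_j$ the lower right block at $a_j$. Both $P_j$ and $Q_j$ are positive. Set
\begin{equation}
\label{eq1}
R_j=r^2A_jP_jA_j^*,\quad S_j=r^2A_j^*Q_jA_j,\qquad R=\eta+\sum_jR_j,\quad S=\eta+\sum_jS_j .
\end{equation}
By Schur's complement formula, the block at $e$ of the full inverse is
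\begin{equation}
\label{green}
\begin{pmatrix}S&1\\1&-R\end{pmatrix}^{-1}=\begin{pmatrix}P&K\\K^*&-Q\end{pmatrix},\qquad K=(1+RS)^{-1},\quad P=KR,\quad Q=SK .
\end{equation}
The same formula on the two half trees gives
\begin{equation}
\label{eq2}
P_j=(1+R(S-S_j))^{-1}R,\qquad Q_j=(1+S(R-R_j))^{-1}S .
\end{equation}
In particular $P\leq P_j\leq R$ and $Q\leq Q_j\leq S$. The block $(e,a_j)$ of $\eta^{-1}\mathbf Py^*$ is $-rPA_j^*Q_j$. Differentiating $L_\eta$, we therefore find
\begin{equation}
\label{derivative}
rL_\eta'(r)=\sum_j\Tr(PS_j).
\end{equation}

Let $\mathscr X$ be the real Banach space of $2d$-tuples $X=(R_j,S_j)_j$ of self-adjoint trace class operators. For $\eta=0$, \eqref{eq1} and \eqref{eq2} form an equation
$$X=\Phi(r,X),$$
where $\Phi$ is real analytic near the tuples of positive operators. We call $X$ a {\it positive solution} if it solves this equation, if $R_j,S_j\geq0$, and if $R$ and $S$ are injective. Its {\it mass} is $\Tr(PS)$, with $P$ as in \eqref{green}. The equation and the mass are invariant under the scaling $(R_j,S_j)\mapsto(sR_j,s^{-1}S_j)$, $s>0$.

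\subsection{Compactness at non-integer mass}

\begin{propo}
\label{compact}
Let $A$ be irreducible. Assume that $\eta_n\to0$, $r_n\to r>0$ and $r_nL_{\eta_n}'(r_n)\to\mu\notin\Z$. Then a subsequence of the tuples \eqref{eq1} converges in $\mathscr X$ to a positive solution of mass $\mu$.
\end{propo}

\noindent{\it Proof}. We omit the index $n$. Since $P^{-1}=P_j^{-1}+S_j$ and $Q^{-1}=Q_j^{-1}+R_j$, we have $Q=Q_j-r^2Q_jA_jPA_j^*Q_j$. The operator $B_j=P^{1/2}S_jP^{1/2}$ thus satisfies $0\leq B_j\leq1$ and
$$\mathrm{dist}(\Tr B_j,\Z)\leq2\Tr(B_j-B_j^2)=2r^2\Tr(QA_jPA_j^*)\leq C\|P\|\|Q\| .$$
By \eqref{derivative} and the assumption on $\mu$, $\|P\|\|Q\|$ stays bounded below.

Let $\mathbf P^\flat=\mathbf P\,\one_{[0,1/2]}(|y|)$ and $\mathbf Q^\flat=\mathbf Q\,\one_{[0,1/2]}(|y^*|)$. They differ from $\mathbf P$ and $\mathbf Q$ by $O(\eta)$ in norm, and they have the same trace $\beta=\tau(\mathbf P^\flat)=\tau(\mathbf Q^\flat)$. Hence $\beta$ stays bounded below.

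The space $L^2(\mathcal M,\tau)$ is the tensor product of $\HH$ with a multiple of the regular representation. In this space the vector $\psi=(\mathbf P^\flat)^{1/2}$ satisfies
$$\|\psi\|^2=\beta,\qquad\varrho(\psi)=\mathbf P^\flat(e,e),\qquad\|y\psi\|^2\leq\eta\,\tau(\one_{[0,1/2]}(|y|))\leq C\eta .$$
The same holds for $\mathbf Q^\flat$ and $y^*$. By Corollary \ref{injective}, along a subsequence $P/\beta\to\varrho$ and $Q/\beta\to\varrho'$ in norm, with $\varrho$ and $\varrho'$ injective.

The map $B\mapsto A_jBA_j^*$ is compact from bounded operators to trace class operators. Since $0\leq P_j\leq R$, \eqref{eq1} shows that along a further subsequence $R/\|R\|$ converges in norm to some $\widehat R\neq0$. But $Q\leq R^{-1}$, so
$$1\geq\|R^{1/2}QR^{1/2}\|=\beta\|R\|\left(\|\widehat R^{1/2}\varrho'\widehat R^{1/2}\|+o(1)\right).$$
As $\varrho'$ is injective, $\|R\|$ is bounded. In the same way $\|S\|$ is bounded. By \eqref{eq1} again, the tuples $(R_j,S_j)$ stay in a compact subset of $\mathscr X$, and any limit solves the equation with $\eta=0$. In the limit $R$ and $S$ dominate positive multiples of $\varrho$ and $\varrho'$, so they are injective. The mass is $\mu$ by \eqref{derivative}. $\square$

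\section{Linearized equations and invariant Hermitian forms}

Let $X$ be a positive solution. By scaling invariance, the kernel of $1-\partial_X\Phi(r,X)$ contains $(R_j,-S_j)_j$. We say that $X$ is {\it degenerate} if this kernel has dimension at least two. The heart of the paper is the following fact.

\begin{propo}
\label{rigidity}
Let $A$ be irreducible and let $X$ be a degenerate positive solution at $r$. Then $A$ is conservative with radius $1/r$, and the mass of $X$ lies between $n_-$ and $n_+$.
\end{propo}

In the proof we replace $A$ by $rA$, so that $r=1$.

\subsection{The linearization is a Markov operator}
Write the polar decomposition $Q_j^{1/2}A_jP_j^{1/2}=\Theta_jt_j$, and let $\iota_j$ be the inclusion of $E_j=(\ker t_j)^\perp$ in $\HH$. We view $t_j$ as an injective Hilbert--Schmidt operator on $E_j$, and $\Theta_j$ as an isometry from $E_j$ to $\HH$. Set
$$b_j=A_jP_j^{1/2}\iota_j:E_j\to\HH,\qquad c_j=\Theta_j^*Q_j^{1/2}A_j:\HH\to E_j .$$
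By \eqref{eq2}, $P_j$ is bounded above and below by positive multiples of $R$, and similarly for $Q_j$ and $S$. So $P_j$ and $Q_j$ are injective. It follows that $b_j$ and $c_j^*$ are injective, that their ranges are dense in those of $A_j$ and $A_j^*$, and that
$$R_j=b_jb_j^*,\qquad S_j=c_j^*c_j,\qquad b_j^*Q_jb_j=c_jP_jc_j^*=t_j^2 .$$
Let $E=\bigoplus_jE_j$ and $t=\bigoplus_jt_j$. Let $b:E\to\HH$ and $c:\HH\to E$ have components $b_j$ and $c_j$, so that $R=bb^*$ and $S=c^*c$. Since $\Ran b=\Ran R^{1/2}=\Ran P_j^{1/2}$, for each $v\in\Ran b$ and each $j$ there is $\zeta\in E_j$ such that
\begin{equation}
\label{edge}
c_jv=t_j\zeta,\qquad A_jv=b_j\zeta .
\end{equation}

We set $\alpha=t^2(1+t^2)^{-1}$ and $\sigma=t(1+t^2)^{-1}$, so that $\sigma^2=\alpha(1-\alpha)$. From $P_j=(1+P_jS_j)P$ and $Q_j=(1+Q_jR_j)Q$ we get $c_jPc_j^*=b_j^*Qb_j=\alpha_j$. In particular the mass of $X$ is $\Tr\alpha$.

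The orthogonal projection of $E\oplus E$ onto the graph of $cb$ is
$$\Gamma=\begin{pmatrix}1-b^*Qb&b^*K^*c^*\\cKb&cPc^*\end{pmatrix}.$$
Let $\mathfrak D$ be the algebra of operators on $E\oplus E$ which preserve each of the $2d$ summands $E_j$, and let $\diag$ be the block diagonal projection onto $\mathfrak D$. For $g=g^-\oplus g^+\in\mathfrak D$ we write $g'=g^+\oplus g^-$. We still write $\sigma$ for $\sigma\oplus\sigma$. Set
$$q=\diag\Gamma=(1-\alpha)\oplus\alpha,\qquad Z=\Gamma-q .$$
Since $\Gamma^2=\Gamma$, we have $\diag(Z^2)=\sigma^2$. Therefore $Z=W\sigma$ for a bounded operator $W$ with $\diag(W^*W)=1$. The map
$$\mathcal S(\xi)=\diag(W\xi W^*)'$$
acts on the trace class elements of $\mathfrak D$. It is completely positive, preserves the trace and fixes $\sigma^2$.

\begin{lem}
\label{markov}
The kernel of $1-\partial_X\Phi$ embeds linearly into the space of self-adjoint fixed points of $\mathcal S$.
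\end{lem}

\noindent{\it Proof}. Differentiating \eqref{eq2} in a direction $\dot X=(\dot R_j,\dot S_j)$ gives
\begin{align*}
\dot P_j&=(1+P_jS_j)\left[K\dot RK^*-P(\dot S-\dot S_j)P\right](1+S_jP_j),\\
\dot Q_j&=(1+Q_jR_j)\left[K^*\dot SK-Q(\dot R-\dot R_j)Q\right](1+R_jQ_j),
\end{align*}
and $\partial_X\Phi(\dot X)=(A_j\dot P_jA_j^*,A_j^*\dot Q_jA_j)_j$. The range of $\partial_X\Phi$ lies in the subspace $\mathscr X_0$ where $\dot R_j$ and $\dot S_j$ are supported on $\overline{\Ran A_j}$ and $\overline{\Ran A_j^*}$ respectively.

The operators $k_j=(1-\alpha_j)\Theta_j^*Q_j^{1/2}$ and $l_j=(1-\alpha_j)\iota_j^*P_j^{1/2}$ are injective on these two subspaces respectively, and
$$k_jb_j=l_jc_j^*=\sigma_j,\qquad k_jA_j(1+P_jS_j)=c_j,\qquad l_jA_j^*(1+Q_jR_j)=b_j^* .$$
Thus
$$\mathcal I(\dot X)=\bigoplus_jk_j\dot R_jk_j^*\ \oplus\ \bigoplus_j(-l_j\dot S_jl_j^*)$$
is continuous and injective on $\mathscr X_0$.

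Take $\dot R_j=b_jh_j^-b_j^*$ and $\dot S_j=-c_j^*h_j^+c_j$, with $h\in\mathfrak D$ self-adjoint. Such directions are dense in $\mathscr X_0$, and $\mathcal I(\dot X)=\sigma h\sigma$. The above formulas give
$$k_jA_j\dot P_jA_j^*k_j^*=c_jKb\,h^-\,b^*K^*c_j^*+\sum_{i\neq j}c_jPc_i^*\,h_i^+\,c_iPc_j^* ,$$
which is the diagonal block of $ZhZ$ on the second copy of $E_j$. In the same way $-l_jA_j^*\dot Q_jA_jl_j^*$ is its diagonal block on the first copy. Hence $\mathcal I\circ\partial_X\Phi=\mathcal S\circ\mathcal I$ on $\mathscr X_0$, and the lemma follows. $\square$

\begin{lem}
\label{projection}
If $X$ is degenerate, there is an orthogonal projection $g\in\mathfrak D$, different from $0$ and $1$, such that $g\sigma=\sigma g$ and $g'Z=Zg$.
\end{lem}

\noindent{\it Proof}. The dual map $\mathcal S^*(g)=\diag(W^*g'W)$ is normal, unital and completely positive. It preserves the faithful normal functional $\Tr(\sigma^2\,\cdot)$. If $g$ is a self-adjoint fixed point, then
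$$\diag\left((g'W-Wg)^*(g'W-Wg)\right)=\mathcal S^*(g^2)-g^2 .$$
The right hand side has zero trace against $\sigma^2$, so $g'W=Wg$. The fixed points of $\mathcal S^*$ therefore form the von Neumann algebra $\mathfrak F=\{g\in\mathfrak D:g'W=Wg\}$.

By the mean ergodic theorem \cite{KN}, the Ces\`aro means of the powers of $\mathcal S^*$ converge to a normal conditional expectation onto $\mathfrak F$ which preserves $\Tr(\sigma^2\,\cdot)$. If $\mathfrak F=\C$, it follows that every fixed point of $\mathcal S$ is a multiple of $\sigma^2$. So $\mathfrak F\neq\C$ by Lemma \ref{markov}.

By Takesaki's theorem \cite{Takesaki}, the range of such an expectation is invariant under the modular group, that is under $g\mapsto\sigma^{is}g\sigma^{-is}$. As $\sigma$ has pure point spectrum, $\mathfrak F$ is generated by elements satisfying $\sigma^{is}g\sigma^{-is}=e^{ias}g$ for some real $a$. For such an element, $g^*g$ and $gg^*$ commute with $\sigma$. If both are scalar and $g\neq0$, then $\sigma$ is unitarily equivalent to $e^a\sigma$, so $a=0$ and $g$ itself commutes with $\sigma$. Hence $\mathfrak F$ contains a non-scalar element which commutes with $\sigma$, and thus also a non-trivial projection $g$ with this property. Finally $g'Z=g'W\sigma=Wg\sigma=Zg$. $\square$

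\subsection{Proof of Proposition \ref{rigidity}}
Let $g$ be given by Lemma \ref{projection}. Set $Y=qg+g'(1-q)\in\mathfrak D$, so that
$$Y^-=(1-\alpha)g^-+g^+\alpha,\qquad Y^+=\alpha g^++g^-(1-\alpha).$$
Multiplying $g'(\Gamma-q)=(\Gamma-q)g$ by $\Gamma$ on the right, we get $Y\Gamma=\Gamma g\Gamma$. So $Y$ preserves the graph of $cb$. Moreover $g^\pm$ commute with $\sigma$, $t(1-\alpha)=\sigma$ and $\alpha=t\sigma$. These two remarks give
\begin{equation}
\label{intertwine}
cb\,Y^-=Y^+cb,\qquad tY^-=Y^+t .
\end{equation}

\noindent{\bf $Y$ is scalar.} Choose $j$ with $E_j\neq0$. Since $Y_j^-$ commutes with the injective compact operator $\sigma_j$, it has an eigenvector $\zeta_0$, with eigenvalue $\theta$ say. Consider
$$\HH_\theta=\{v\in\Ran b\ :\ Y^+cv=\theta cv\}.$$
By \eqref{intertwine}, it contains $b_j\zeta_0\neq0$. Let $v\in\HH_\theta$, let $i$ be any index, and let $\zeta\in E_i$ be given by \eqref{edge}. Then $tY^-\zeta=Y^+t\zeta=\theta t\zeta$, so $Y^-\zeta=\theta\zeta$. By \eqref{intertwine} again, $A_iv=b_i\zeta\in\HH_\theta$.

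By irreducibility $\HH_\theta$ is dense, hence $Y^+c=\theta c$. Each $c_i$ has dense range in $E_i$, so $Y^+=\theta$, and then $Y^-=\theta$. We have proved that
\begin{equation}
\label{scalar}
\alpha g^++g^-(1-\alpha)=\theta,\qquad\Gamma g\Gamma=\theta\Gamma .
\end{equation}

\noindent{\bf The dimension is finite.} Clearly $0\leq\theta\leq1$. If $\theta=0$, then $g\Gamma=0$, so $gq=0$ and $g=0$. Similarly $\theta=1$ gives $g=1$. Hence $0<\theta<1$.

Multiply the first identity in \eqref{scalar} by $g^-$ on the left and $g^+$ on the right. This gives $g^-g^+=0$. Using $1-g^-$ and $1-g^+$ instead gives $(1-g^-)(1-g^+)=0$. Therefore $g^-=1-g^+$, and the same identity yields
$$g^+\alpha g^+=\theta g^+,\qquad g^-\alpha g^-=(1-\theta)g^- .$$
Since $\alpha$ is compact, the ranks $n_\pm$ of $g^\pm$ are finite. The mass of $X$ is
$$\Tr\alpha=\theta n_++(1-\theta)n_- .$$
As $b$ has dense range, $\HH$ is finite dimensional and $b$ is onto.

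\noindent{\bf The Hermitian form.} Let $h=g-\theta$, which is invertible, and set $J=c^*h^+c$. The identity $\Gamma h\Gamma=0$ reads
$$b^*Jb=-h^- .$$
So $b$ is bijective. The injective map $c$ is then bijective too, and $J$ has signature $(n_+,n_-)$.

By \eqref{edge} we have $A_j=b_jt_j^{-1}c_j$. Since $h^-$ is block diagonal, $A_i^*JA_j=0$ for $i\neq j$. The first identity in \eqref{scalar} says that $\alpha h^+=-h^-(1-\alpha)$, which after division by $\sigma$ is $th^+t=-h^-$. Hence $A_j^*JA_j=c_j^*h_j^+c_j$, and these terms add up to $J$. This is \eqref{conservative} with $\rho=1$. $\square$

\subsection{Proof of Theorem \ref{main2}}
By Lemma \ref{reduction} we may assume that $A$ is irreducible.

Let $X_0$ be a non-degenerate positive solution at $r_0$. The operator $\partial_X\Phi$ is compact, so the differential at $X_0$ of
$$X\mapsto\left(X-\Phi(r_0,X),\ \Tr R\right)$$
is injective and Fredholm. We compose with a left inverse and apply the analytic implicit function theorem. It follows that the solutions near $(r_0,X_0)$ with the same value of $\Tr R$ as $X_0$ lie on a single analytic curve $r\mapsto X(r)$. By scaling invariance we obtain:
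\begin{itemize}
\item[$(*)$] there is a real analytic function of $r$ which gives the mass of every solution close to $(r_0,X_0)$.
\end{itemize}

Now let $r>0$ and $\mu\in[\mm(r-),\mm(r+)]\setminus\Z$. Fix $\epsilon>0$. Since $L_\eta\to L$, for small $\eta$ the logarithmic mean of $s\mapsto sL_\eta'(s)$ is at most $\mu+\epsilon$ on $[re^{-\epsilon},r]$, and at least $\mu-\epsilon$ on $[r,re^\epsilon]$. By the intermediate value theorem, there are sequences satisfying the assumptions of Proposition \ref{compact}.

Let $\mathscr K(r,\mu)$ be the non-empty set of all positive solutions obtained from such sequences. By a diagonal argument and Proposition \ref{compact}, if $(r_n,\mu_n)\to(r,\mu)$ and $X_n\in\mathscr K(r_n,\mu_n)$, then a subsequence of $X_n$ converges to a point of $\mathscr K(r,\mu)$. In particular this set is compact.

\noindent{\bf Jumps.} Assume that $\mm$ jumps at $r$. By $(*)$ and the separability of $\mathscr X$, the non-degenerate positive solutions at $r$ have only countably many masses. So all but countably many points of $[\mm(r-),\mm(r+)]$ are masses of degenerate solutions. By Proposition \ref{rigidity}, $A$ is conservative with radius $1/r$ and the jump is at most $\kappa$. Conversely, if $A$ is conservative, Lemma \ref{circle} shows that the jump at $1/\rho$ is at least $\kappa$. The circles therefore have the stated masses.

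\noindent{\bf Regularity.} Assume that $\mm(r_0)\notin\Z$, and that $r_0\neq1/\rho$ if $A$ is conservative. Then $\mm$ is continuous near $r_0$, and $\mathscr K(r_0,\mm(r_0))$ consists of non-degenerate solutions. By compactness and $(*)$, the graph of $\mm$ near $r_0$ is contained in the union of the graphs of finitely many analytic functions. Distinct analytic germs do not meet on a small punctured neighbourhood of $r_0$, so $\mm$ is analytic there.

Let $\Sigma$ be the closed set of points where $\mm$ is not analytic. We have shown that each point of $\Sigma$ is isolated in $\Sigma$, or is equal to $1/\rho$, or is an endpoint of one of the intervals $\{\mm=n\}$, $n\in\Z$. Hence $\Sigma$ is countable. The measure $d\mm$ has an analytic density off $\Sigma$ and is purely atomic on $\Sigma$. Since $\nu_A$ is rotation invariant, the theorem is proved. $\square$

\section{Back to transfer operators}

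In this section the $A_j$ are given by \eqref{transfer}. A composition factor may be well hidden in the Bergman space, and an injective operator need not stay injective on a subquotient. We will see that it does in our case.

\subsection{Composition factors}
A {\it jet} at $z_0\in\Omega_0$ is a functional of the form $f\mapsto\sum_{k\leq n}e_kf^{(k)}(z_0)$. If $\ell$ is a jet at $z_0$, then $\ell\circ A_j$ is a jet at $\gamma_j(z_0)$.

\begin{lem}
\label{jet}
Assume that $\gamma_j$ is injective. Let $\ell$ be a jet and $f\in H^2(\Omega_0)$. If $\ell(A_j^nf)=0$ for all $n\geq1$, then $\ell(f)=0$.
\end{lem}

\noindent{\it Proof}. Let $x$ be the fixed point of $\gamma_j$, and set $\beta=\gamma_j'(x)$ and $a=e^{G(x)}$. We have $0<|\beta|<1$. The Koenigs function $\zeta=\lim\beta^{-n}(\gamma_j^n-x)$ is injective on $\Omega_0$ and satisfies $\zeta\circ\gamma_j=\beta\zeta$. The product $f_0=\prod_{n\geq1}(a^{-1}e^{G\circ\gamma_j^n})$ has no zeros and satisfies $A_jf_0=af_0$.

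Write $f=f_0\,F(\zeta)$, with $F(\zeta)=\sum_kF_k\zeta^k$ near $0$, and set $\ell_k=\ell(f_0\zeta^k)$. For all large $n$,
$$0=\ell(A_j^nf)=a^n\sum_kF_k\ell_k\beta^{nk}.$$
A power series which vanishes at all these points $\beta^n$ is zero, so $F_k\ell_k=0$ for all $k$.

We may assume that $\ell$ is a non-zero jet at $z_0$. If $z_0=x$, then $\ell(f)$ is the finite sum $\sum_kF_k\ell_k=0$. Otherwise $\zeta(z_0)\neq0$, and $\ell_k\zeta(z_0)^{-k}$ is a non-zero polynomial in $k$. Then $F$ is a polynomial, and again $\ell(f)=\sum_kF_k\ell_k=0$. $\square$

\begin{propo}
\label{nofactor}
If two of the maps $\gamma_j$ are injective, then no composition factor of \eqref{transfer} is conservative.
\end{propo}

\noindent{\it Proof}. Say that $\gamma_1$ and $\gamma_2$ are injective, and let $\HH_2/\HH_1$ be a conservative factor. The operator $\sum_jA_j$ is invertible on it. So some product $T$ of the $A_j$ has non-zero trace on $\HH_2/\HH_1$, and hence an eigenvalue $w\neq0$. Using the Riesz projection of $T$ at $w$, we find a functional $\ell_0$ which vanishes on $\HH_1$ but not on $\HH_2$, and such that $\ell_0\circ(T-w)^n=0$ for some $n$.

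The operator $T$ is a compact weighted composition operator. Let $x$ be the fixed point of the underlying map, $\beta$ its multiplier, and $a$ the value of the weight at $x$. An eigenfunction of $T$ which vanishes to order exactly $k$ at $x$ has eigenvalue $a\beta^k$. For large $k$, $T-w$ is therefore invertible on the space of functions vanishing to order at least $k$ at $x$. Thus $\ell_0$ vanishes on this space, that is, $\ell_0$ is a jet at $x$.

The compositions of $\ell_0$ with products of the $A_j$ are jets which vanish on $\HH_1$. By irreducibility they span the dual of $\HH_2/\HH_1$. If $f\in\HH_2$ and $A_1f\in\HH_1$, Lemma \ref{jet} shows that all of them vanish at $f$, so $f\in\HH_1$. Hence $A_1$ is invertible on $\HH_2/\HH_1$, and so is $A_2$. This contradicts $A_1^*JA_2=0$. $\square$

\subsection{Proof of Theorem \ref{main1}}
Take $\nu=\nu_A$. Convergence follows from Theorem \ref{main3}, since the singular values of the $A_j$ decay exponentially. Absolute continuity and analyticity follow from Theorem \ref{main2} and Proposition \ref{nofactor}.

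It remains to estimate $\mm(r)$ for large $r$. By Jensen's formula and Theorem \ref{main3},
$$L(r)=\lim_{N\to+\infty}\Exp\int\log^+(r|w|)\,d\nu_N(w)=\lim_{N\to+\infty}\frac1N\Exp\log|\det(1-r\lt_N)| .$$
We have $\mu_{dNk}(\lt_N)\leq Ce^{-k/C}$, so Weyl's inequality gives $L(r)\leq C\log^2r$.

For the lower bound, say that $\gamma_1$ is injective, and multiply $U_2,\ldots,U_d$ by a common complex parameter. The last expectation is a radial subharmonic function of this parameter, so it is at least its value at $0$. In the notation of Lemma \ref{jet}, $A_1$ has the eigenvalues $a\beta^k$, $k\geq0$, with bounded eigenfunctions $f_0\zeta^k$. Hence
$$L(r)\geq\sum_{k\geq0}\log^+\left(r|a||\beta|^k\right)\geq C^{-1}\log^2r .$$
Since $L$ is convex in $\log r$ with derivative $\mm$, these two bounds give $\mm(r)\asymp\log r$. $\square$

\end{document}
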